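# On Reducing Polyhedral Projection and Parametric Linear Programming to One Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Jones, Kerrigan and Maciejowski showed that a projection onto $\mathbb R^d$ can be computed from a parametric linear program (PLP) with $d+1$ parameters, and that a PLP with $d$ parameters can be solved by a projection onto $\mathbb R^{d+1}$. We show that, for rational data and at the cost of a larger output, one parameter and a projection onto the plane suffice. Given a system of encoding length $L$ whose projection onto $\mathbb R^d$ has $N$ facets, we construct in polynomial time a single PLP with a scalar parameter whose breakpoints encode all of these facets. It has at most $L^{O(d)}(N+2d)^{\lfloor d/2\rfloor}$ breakpoints. For fixed $d$, the factor $L^{O(d)}$ can be replaced by a constant, so the output grows only linearly for projections onto $\mathbb R^3$ and for PLPs with two parameters. Under the Strong Exponential Time Hypothesis, the exponent $\lfloor d/2\rfloor$ is optimal among polynomial-time reductions that convert their output back in linear time, up to a factor polynomial in $L$.

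## 1 Introduction

This paper asks how many parameters are needed in the equivalence between polyhedral projection and parametric linear programming. For rational data, one is enough. The price is a larger output, and we determine the exponent of this growth under a standard complexity hypothesis.

Projection eliminates variables from linear inequalities, and parametric programming precomputes the solution of an optimization problem for all values of its data. Jones, Kerrigan and Maciejowski [1] proved that each operation can perform the other. Their Theorem 2.1 solves a PLP with $d$ parameters by one projection onto $\mathbb R^{d+1}$. Their Theorem 3.2 computes a projection onto $\mathbb R^d$ by one PLP with $d+1$ parameters. Löhne and Weißing [2] later obtained a projection onto $\mathbb R^d$ from a linear program with $d+1$ objectives, and Maréchal, Monniaux and Périn [3] developed a normalized PLP formulation for it. In these reductions the number of parameters or objectives grows with $d$.

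The scalar case is classical [4] and appears much simpler, since its solution can be traced from left to right. It can nevertheless have exponentially many breakpoints [5], and these can encode the answer to an NP-complete problem [6]. For general $d$, projection has no output-polynomial algorithm unless P = NP [7]. For fixed $d$, output-polynomial algorithms exist [8], but they make an adaptive sequence of calls to an LP solver, whose length depends on the output. We are not aware of an earlier polynomial-time reduction to a single scalar PLP with an output-sensitive bound on its number of breakpoints.

Let $L$ be the encoding length of the rational input and $N$ the number of facets of the desired projection or epigraph. We prove the following.

1. A projection onto $\mathbb R^d$ is solved by one scalar PLP with at most $L^{O(d)}(N+2d)^{\lfloor d/2\rfloor}$ breakpoints. The construction takes polynomial time even when $d$ is part of the input. For fixed $d$, a second polynomial-time construction gives $O((N+2d)^{\lfloor d/2\rfloor})$ breakpoints, independently of $L$ (Theorem 3.1).
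2. Under the standing assumptions of [1], a PLP with $d$ parameters is solved by one projection onto $\mathbb R^2$. The same bounds hold with $d+1$ in place of $d$ (Theorem 4.1).
3. Under the Strong Exponential Time Hypothesis (SETH), these exponents are optimal for every fixed dimension, among polynomial-time reductions whose output is converted back in linear time up to a factor $L^{O(1)}$ (Corollary 5.1).

Since $N$ can be exponential in $L$, the reduction cannot list the facets. Encoding all bases of the input is not an option either, because their number can be exponential when $N$ is small. We instead define a search tree of polynomial height inside the unknown projection, and then realize that tree as a set of breakpoints.

Several ingredients are known. Repeated folding of an interval underlies classical exponential examples such as [5]. Boolean circuits were expressed by linear inequalities in [9], and rapidly decreasing weights are used to evaluate piecewise linear gates in [10]. For the relation between such gates and linear programs see [11], and for an exact simulation of efficient optimization by $(\max,+,-)$ circuits see [12]. Here we also need an exact count of the linear pieces. On the geometric side, we use Macbeath regions [13], hierarchies of which appear in [14], and the reverse-search principle [15]. The counting argument is a discrete counterpart of the relation between flags and Hilbert volume in [16].

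Section 2 encodes a tree in a scalar PLP. Section 3 constructs the tree for a projection, and Sect. 4 applies the result to PLPs. Section 5 gives the example that proves optimality, and Sect. 6 concludes.

### 1.1 Definitions and Notation

All input data are rational, and all algorithms are deterministic. The *projection* of a polyhedron $P=\{(x,u)\mid Cx+Du\le b\}$, with $x\in\mathbb R^d$, is
$$\pi P=\{x\mid \exists u,\ (x,u)\in P\}.$$
Computing it means finding its affine hull and one inequality for each facet. A *PLP* is a problem
$$V^\star(\theta)=\min_u\{c^Tu\mid(\theta,u)\in P\}.\tag{1}$$
It is *scalar* if $\theta\in\mathbb R$. A *breakpoint* of a scalar PLP is an interior point of its admissible set near which $V^\star$ is not affine.

We use the following standard facts [17, Chaps. 10, 13 and 14]. If $P$ has encoding length $L$, then the vertices and facet inequalities of $\pi P$ have encoding length $L^{O(1)}$. Each nonempty face has a relative interior point of such length. In polynomial time one can optimize a linear function over $\pi P$, compute its affine hull, and find a relative interior point.

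A *complete flag* of a $d$-polytope is a chain $F_0\subset\dots\subset F_{d-1}$ of faces with $\dim F_i=i$. Among $d$-polytopes with $n$ vertices, the cyclic polytope has the most complete flags [18]. It is simplicial and has at most $2n^{\lfloor d/2\rfloor}$ facets. By polarity, the number $\Phi$ of complete flags of a $d$-polytope with $n$ facets therefore satisfies
$$\Phi\le 2\,d!\,n^{\lfloor d/2\rfloor}.\tag{2}$$

A *power of two* is a number $2^k$ with $k\in\mathbb Z$.

## 2 Encoding a Tree in a Scalar Parametric Program

A *tree* is a nonempty finite set $\mathcal T$ of binary words that is closed under taking prefixes. With $\varnothing$ denoting the empty word, put
$$\mathcal T^+=\{\varnothing\}\cup\{w0,\,w1\mid w\in\mathcal T\}.$$
Then $\mathcal T\subseteq\mathcal T^+$ and $|\mathcal T^+|=2|\mathcal T|+1$.

We attach to each word $w$ an interval $I_w$ and an affine bijection $\xi_w:I_w\to[0,1]$. Let $I_\varnothing=[0,1]$ and $\xi_\varnothing(\theta)=\theta$, and define
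$$I_{w0}=\{\theta\in I_w\mid \xi_w(\theta)\le\tfrac12\},\qquad I_{w1}=\{\theta\in I_w\mid \xi_w(\theta)\ge\tfrac12\},$$
with $\xi_{wa}=|2\xi_w-1|$ on $I_{wa}$ for $a\in\{0,1\}$. Let $m_w$ be the midpoint of $I_w$. The word $w$ is recovered from $m_w$ by iterating $\xi\mapsto|2\xi-1|$ until $1/2$ is reached, recording at each step whether $\xi>1/2$.

**Lemma 2.1** *For $i=1,\dots,q$, let $f_i$ and $f_i'$ be affine functions of $\theta,z_1,\dots,z_{i-1}$ whose coefficients have absolute value at most 2. Define $z^\star(\theta)$ recursively by $z_i=\min\{f_i,f_i'\}$. Then $z^\star(\theta)$ is the unique optimizer of*
$$V^\star(\theta)=\min_z\Big\{-\sum_{i=1}^q7^{-i}z_i\ \Big|\ z_i\le f_i,\ z_i\le f'_i\ \ (1\le i\le q),\ \ 0\le\theta\le1\Big\}\tag{3}$$
*for every $\theta\in[0,1]$.*

*Proof* Let $z$ be feasible. Put $\Delta_i=z_i^\star-z_i$, and let $e_i=\min\{f_i,f_i'\}-z_i\ge0$, evaluated at $z$. Then $|\Delta_i-e_i|\le2\sum_{j<i}|\Delta_j|$. With $A=\sum_i7^{-i}|\Delta_i|$, this gives
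$$\sum_i7^{-i}|\Delta_i-e_i|\le2\sum_j|\Delta_j|\sum_{i>j}7^{-i}\le A/3.$$
Since $e_i\ge0$, we obtain $\sum_i7^{-i}e_i\ge2A/3$, and hence $\sum_i7^{-i}\Delta_i\ge A/3$. The cost of $z$ thus exceeds that of $z^\star$ unless $z=z^\star$. □

**Theorem 2.1** *Let $\mathcal T$ be a tree whose words have length less than $n$. Suppose Boolean circuits $C_0,\dots,C_{n-1}$ are given, where $C_k$ decides membership in $\mathcal T$ for words of length $k$. In polynomial time one can construct a scalar PLP, with admissible set $[0,1]$ and a unique optimizer, whose breakpoints are exactly the points $m_w$ with $w\in\mathcal T^+$.*

*Proof* We may assume that the circuits use AND, NOT and the constant 1. Put $v_0=\theta$. For $k=0,\dots,n$, define
$$t_k=\min\{v_k,1-v_k\},$$
and, if $k\ge1$,
$$\beta_{k,j}=\min\{2\beta_{k-1,j},\,t_k\}\quad(1\le j<k),\qquad \beta_{k,k}=\min\{v_{k-1}-t_{k-1},\,t_k\}.$$
For $k<n$, evaluate $C_k$ on $\beta_{k,1},\dots,\beta_{k,k}$, replacing AND by the minimum, NOT by $\beta\mapsto t_k-\beta$, and the constant 1 by $t_k$. Call the result $r_k$, and put
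$$v_{k+1}=1-2r_k.$$
Give every quantity, including each circuit gate, its own variable. An affine assignment $z=f$ is written as $z=\min\{f,f\}$. Lemma 2.1 now yields a PLP (3) of polynomial size whose unique optimizer consists of all these quantities.

Fix $\theta\in[0,1]$ that is not a dyadic rational, and let $w^k$ be the word of length $k$ with $\theta\in I_{w^k}$. We claim:

- (a) If $w^k\in\mathcal T^+$, then $v_k=\xi_{w^k}(\theta)$. Moreover, $\beta_{k,j}$ equals $t_k$ times the $j$th letter of $w^k$, and each gate of $C_k$ equals $t_k$ times its Boolean value on $w^k$.
- (b) If $w^k\notin\mathcal T^+$, then $v_k=1$, while $t_k$, the $\beta_{k,j}$ and the gates of $C_k$ are zero.

In both cases the assertion about the gates follows from the other assertions. The claim holds for $k=0$. Assume it for some $k<n$.

If $w^k\in\mathcal T$, then $w^{k+1}\in\mathcal T^+$ and $r_k=t_k$. Thus $v_{k+1}=|2v_k-1|=\xi_{w^{k+1}}(\theta)$. The inequality $t_{k+1}\le1-v_{k+1}=2t_k$ gives the stated value of $\beta_{k+1,j}$ for $j\le k$. If $a$ is the last letter of $w^{k+1}$, then $v_k-t_k=a\,v_{k+1}$. Since $t_{k+1}\le v_{k+1}$, we get $\beta_{k+1,k+1}=a\,t_{k+1}$.

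If $w^k\notin\mathcal T$, then $w^{k+1}\notin\mathcal T^+$ and $r_k=0$. Hence $v_{k+1}=1$ and $t_{k+1}=0$. Each $\beta_{k+1,j}$ is the minimum of zero and a nonnegative number. This proves the claim.

Let $J\subseteq[0,1]$ be an open interval containing no $m_w$ with $w\in\mathcal T^+$. By induction on the length, any $I_w$ with $w\in\mathcal T^+$ that meets $J$ contains $J$ in one of its halves. By (a), (b) and continuity, the optimizer is affine on $J$, and so is $V^\star$.

Conversely, let $w\in\mathcal T^+$ have length $k$. On $I_w$ we have $t_k=\min\{\xi_w,1-\xi_w\}$, which is not affine near $m_w$. If $V^\star$ were affine on an interval around $m_w$, convex combinations of optimizers at points of that interval would be optimal. By uniqueness, the optimizer would be affine there, a contradiction. □

*Remark 2.1* For $\mathcal T=\{\varnothing,0\}$, the breakpoints are $1/8,\,1/4,\,3/8,\,1/2,\,3/4$. In general, the size of the PLP is polynomial in the size of the circuits, even when the tree is exponentially large.

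## 3 Solving Projection via Scalar Parametric Programming

Let $P$ have encoding length $L$, and let $\pi P\subseteq\mathbb R^d$ have $N$ facets. We assume that $\pi P$ is full-dimensional and $d\ge1$. Otherwise, we compute its affine hull and keep a set of coordinates that parametrizes it. An empty set or a point needs no further work.

Choose an integer $\rho$ of polynomial encoding length such that $(-\rho,\rho)^d$ meets the interior of $\pi P$ and the relative interior of every facet, and contains $\pi P$ if $\pi P$ is bounded. Put
$$Q=\pi P\cap[-\rho,\rho]^d.$$
This polytope is the projection of an explicit polyhedron $\tilde P$ and has at most $N+2d$ facets. The facet inequalities of $\pi P$ are exactly those of $Q$ that are valid for $\pi P$, a property that one LP can test.

After a translation, the origin is interior to $Q$. Write its irredundant description as $a_j^Tx\le1$, and put
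$$s_j(x)=1-a_j^Tx.$$
The vectors $a_j$ occur only in the analysis. By the size bounds of Sect. 1.1, we can compute an integer $S\ge1$ of polynomial encoding length with the following properties:

- (S1) $s_j\le S$ on $Q$ for all $j$, and $[-1/S,1/S]^d\subseteq Q\subseteq[-S,S]^d$.
- (S2) For every $j$, facet $j$ contains a point $p$ with $s_i(p)\ge1/S$ for all $i\ne j$.

The gauge $\gamma(x)=\max_ja_j^Tx=\min\{\lambda\ge0\mid x\in\lambda Q\}$ is computable by linear programming. For $x\in\operatorname{int}Q$, so is
$$h(x)=\frac{\max_js_j(x)}{\min_js_j(x)}=\frac{1+\gamma(-x)}{1-\gamma(x)}.$$
We have $h(x)=1$ only at $x=0$. Since $\min_js_j(x)\le1\le\max_js_j(x)$,
$$1/h(x)\le s_j(x)\le h(x)\quad\text{for all }j.\tag{4}$$
Two interior points $x,y$ are *close* if $s_j(x)/4\le s_j(y)\le4s_j(x)$ for all $j$.

### 3.1 A Grid Adapted to the Projection

For $x\in\operatorname{int}Q$, consider the Macbeath region, translated to the origin,
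$$M(x)=\{z\mid x+z\in Q,\ x-z\in Q\}=\{z\mid |a_j^Tz|\le s_j(x)\ \text{for all }j\}.$$
Define
$$W_i(x)=\max\{z_i\mid z\in M(x),\ z_1=\dots=z_{i-1}=0\}>0,$$
and let $\delta_i(x)$ be the largest power of two not exceeding $W_i(x)/(4d)$. These numbers are computable by linear programming over two copies of $\tilde P$.

A point $y\in\operatorname{int}Q$ is a *grid point* if $y_i$ is an integer multiple of $\delta_i(y)/2$ for every $i$.

**Lemma 3.1** *Given a rational $x\in\operatorname{int}Q$, one can compute in polynomial time a grid point $[x]$ with*
$$\tfrac78s_j(x)\le s_j([x])\le\tfrac98s_j(x)\quad\text{for all }j.$$

*Proof* We round successively, as in Babai's nearest-plane method [19]. Let $z^i\in M(x)$ attain $W_i(x)$. The vectors $z^1,\dots,z^d$ form a triangular basis. We can therefore choose $\alpha_1,\dots,\alpha_d$ in turn so that $y=x+\sum_k\alpha_kz^k$ satisfies
$$y_i\in\delta_i(x)\mathbb Z,\qquad|\alpha_i|\le\frac{\delta_i(x)}{2W_i(x)}\le\frac1{8d}.$$
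The $\alpha_i$ solve a triangular system with data of polynomial length, so this takes polynomial time.

Since $M(x)$ is convex and symmetric, $y-x\in\frac18M(x)$. This proves the slack bounds. It follows that $M(y)\subseteq2M(x)$, so $\delta_i(y)\le2\delta_i(x)$. Thus $\delta_i(y)/2$ divides $\delta_i(x)$, and $[x]=y$ is a grid point. □

Put $\ell=d\lceil\log_2(512d)\rceil$, so that $2^\ell\le(1024d)^d$.

**Lemma 3.2** *For each rational $x\in\operatorname{int}Q$, there is an injective partial map $D_x:\{0,1\}^\ell\to\mathbb Q^d$ whose image contains every grid point close to $x$. It can be evaluated in polynomial time, given $x$.*

*Proof* Let $y$ be a grid point close to $x$. Then $|a_j^T(y-x)|\le3s_j(x)$ for all $j$, so $y\in Y=x+3M(x)$. Also $M(y)\supseteq\frac14M(x)$, so $\delta_i(y)\ge\delta_i(x)/4$. Hence $y_i$ is a multiple of $\delta_i(x)/8$.

Fix the first $i-1$ coordinates of a point of $Y$. The difference of two such points lies in $6M(x)$ and has its first $i-1$ coordinates equal to zero. The possible $i$th coordinates thus form an interval of length at most $6W_i(x)<48d\,\delta_i(x)$. This interval contains at most $384d+1\le512d$ multiples of $\delta_i(x)/8$, and two LPs give its endpoints.

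Split a word of length $\ell$ into $d$ equal blocks. For $i=1,\dots,d$, use block $i$ as an index into the increasing list of these multiples. The map is undefined if an index is out of range. □

### 3.2 The Search Tree

Put $H=5S^2$. A *node* is a grid point $y$ with $h(y)\le H$. The origin is a node, and one can test in polynomial time whether a point is a node. By (4) and (S1), a node satisfies $W_i(y)\ge1/(SH)$. All nodes are therefore dyadic vectors of encoding length $L^{O(1)}$.

The *parent* of a node $y\ne0$ is
$$\operatorname{par}(y)=\begin{cases}0,&h(y)<4,\\[2pt] \big[\,y/(1+\min_js_j(y))\,\big],&h(y)\ge4.\end{cases}$$

**Lemma 3.3** *The parent of a node $y\neq0$ is a node close to $y$. If $h(y)\ge4$, then $h(\operatorname{par}(y))\le\frac56h(y)$. Consequently, every node reaches the origin within $T=\lceil\log_{6/5}H\rceil+1=L^{O(1)}$ parent steps.*

*Proof* If $h(y)<4$, then $y$ is close to the origin by (4). Otherwise, put $g=\min_js_j(y)\le1$ and $x=y/(1+g)$. Then
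$$s_j(x)=\frac{s_j(y)+g}{1+g}\in\big[\tfrac12s_j(y),\,2s_j(y)\big],\qquad h(x)=\frac{h(y)+1}2\le\frac58h(y).$$
By Lemma 3.1, $[x]$ is a grid point close to $y$, and
$$h([x])\le\tfrac97\cdot\tfrac58\,h(y)\le\tfrac56h(y).\qquad\square$$

**Lemma 3.4** *For every facet of $Q$, there is a node $y\ne0$ such that $y/\gamma(y)$ lies in the relative interior of that facet.*

*Proof* For facet $j$, take $p$ from (S2) and put $x=(1-\frac1{4S})p$. Then $s_j(x)=1/(4S)$, while $s_i(x)\ge1/S$ for $i\ne j$. The grid point $y=[x]$ satisfies
$$\frac7{32S}\le s_j(y)\le\frac9{32S}<\frac7{8S}\le s_i(y)\qquad(i\ne j).$$
By (S1), $h(y)\le32S^2/7\le H$, so $y$ is a node. It is nonzero because $s_j(y)<1$. Finally, $j$ is the unique index maximizing $a_j^Ty$, so $y/\gamma(y)$ lies on facet $j$ and on no other facet. □

### 3.3 Counting the Nodes

We represent a nonempty face $F$ of $Q$ by its equality set, as in [20]. This is the set of inequalities of $\tilde P$ that are tight on the whole preimage of $F$.

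If $x\in\operatorname{relint}F$, the fibre of $\tilde P$ over $x$ meets the relative interior of that preimage. The equality set therefore consists of the inequalities tight on this fibre, and it can be computed from $x$ in polynomial time. From the equality set we compute the affine hull of $F$ and, by a fixed algorithm, a point $c(F)\in\operatorname{relint}F$. We take $c(Q)=0$.

The points $c(F)$ along the chains of nonempty faces span the simplices of a barycentric subdivision of $Q$. Let $\Phi$ be the number of complete flags of $Q$. The subdivision has $\Phi$ simplices of dimension $d$, and at most $2^d\Phi$ simplices having the origin as a vertex.

Each $y\in Q$ lies in the relative interior of a unique simplex $\sigma(y)$. Its chain is found as follows. Compute the face $F$ with $y\in\operatorname{relint}F$, and stop if $y=c(F)$. Otherwise, replace $y$ by the point where the ray from $c(F)$ through $y$ leaves $F$, and repeat. There are at most $d+1$ rounds, so this takes polynomial time for fixed $d$.

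If $y\ne0$ is interior to $Q$, the chain starts with $Q$. Its next member is the face having $y/\gamma(y)$ in its relative interior.

**Lemma 3.5** *There is a bound $\Lambda=L^{O(d)}$ such that every simplex of the subdivision having the origin as a vertex contains at most $\Lambda$ nodes. For fixed $d$, these nodes can be listed in polynomial time.*

*Proof* Let $c_0=0,c_1,\dots,c_r$ be the vertices of the simplex. Let $\eta$ be the largest power of two not exceeding $1/(2(d+1)SH)$. Consider the interior points
$$x_\omega=\frac{\sum_i\omega_ic_i}{\sum_i\omega_i},\qquad\omega\in\{1,\tfrac12,\tfrac14,\dots,\eta\}^{r+1}.$$
We show that every node in the simplex is close to one of them.

Write the node as a convex combination $y=\sum_i\lambda_ic_i$. Let $\omega_i$ be the largest power of two not exceeding $\max\{\lambda_i,\eta\}$. Then $\lambda_i/2\le\omega_i\le\lambda_i+\eta$, so $\frac12\le\sum_i\omega_i\le\frac32$. Since $0\le s_j(c_i)\le S$ and $s_j(y)\ge1/H$,
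$$\tfrac12s_j(y)\le\sum_i\omega_is_j(c_i)\le s_j(y)+(d+1)\eta S\le\tfrac32s_j(y).$$
Hence $s_j(y)/3\le s_j(x_\omega)\le3s_j(y)$ for all $j$.

By Lemma 3.2, we may take
$$\Lambda=(1+\log_2(1/\eta))^{d+1}\,2^\ell=L^{O(d)}.$$
To list the nodes, evaluate every $D_{x_\omega}$ on every word and keep the results that are nodes in the simplex. □

We can now prove the main result.

**Theorem 3.1** *Let $P$ be a rational polyhedron of encoding length $L$ whose projection $\pi P\subseteq\mathbb R^d$ is full-dimensional and has $N$ facets. Let $\Phi$ be the number of complete flags of the polytope $Q$ above, so that*
$$\Phi\le2\,d!\,(N+2d)^{\lfloor d/2\rfloor}.$$
*One can construct a scalar PLP, with admissible set $[0,1]$ and a unique optimizer, together with a decoding procedure. The procedure maps each breakpoint either to a facet inequality of $\pi P$ or to nothing, and every facet is obtained. Either of the following guarantees can be achieved.*

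1. *For arbitrary $d$, the construction and each decoding take time $L^{O(1)}$, with exponent independent of $d$. There are at most $L^{O(d)}\Phi$ breakpoints.*
2. *For each fixed $d$, the construction and each decoding take time polynomial in $L$. There are at most $2^{d+1}\Phi+1$ breakpoints.*

*Proof* The bound on $\Phi$ is (2).

A node $y\ne0$ is decoded as follows. Compute the face of $Q$ having $y/\gamma(y)$ in its relative interior. If it is a facet whose inequality is valid for $\pi P$, return that inequality in the original coordinates. In all other cases, and for $y=0$, return nothing. By Lemma 3.4, the nodes yield all facets of $\pi P$.

*Part 1.* Let $\mathcal T$ consist of the words $\kappa_1\cdots\kappa_r\kappa'$, where $r\ge0$, each $\kappa_i$ has length $\ell$ and $\kappa'$ has length less than $\ell$, that pass the following test. Starting from $y^0=0$, every point
$$y^i=D_{y^{i-1}}(\kappa_i),\qquad i=1,\dots,r,$$
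must be defined and must be a nonzero node with parent $y^{i-1}$.

This set is a tree. By Lemma 3.3, its words have length less than $(T+1)\ell$. Membership is decidable in time $L^{O(1)}$, since the test stops at the first invalid block and all nodes have polynomial encoding length. The standard simulation of a polynomial-time algorithm by Boolean circuits thus supplies the input of Theorem 2.1 in polynomial time.

Each node has a unique parent path to the origin. By Lemmas 3.2 and 3.3, each step of this path has exactly one code. Hence every node occurs as $y^r$ for exactly $2^\ell-1$ words of $\mathcal T$. Lemma 3.5 gives $|\mathcal T|\le2^\ell\Lambda\Phi$, so the PLP of Theorem 2.1 has
$$2|\mathcal T|+1\le L^{O(d)}\Phi$$
breakpoints. To decode a breakpoint $m_w$, recover $w$. If $w\in\mathcal T$, decode its node $y^r$, and otherwise return nothing.

*Part 2.* We merge the nodes that lie in the same simplex. Call a simplex $\sigma$ *occupied* if its relative interior contains a node. It then has the origin as a vertex, so there are at most $2^d\Phi$ occupied simplices.

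Let $y(\sigma)$ be the node in $\operatorname{relint}\sigma$ with the smallest value of $h$, with ties broken lexicographically. For occupied $\sigma\ne\{0\}$, define its parent to be
$$\sigma\big(\operatorname{par}(y(\sigma))\big).$$
By Lemma 3.3, a parent step either reaches $\{0\}$ or multiplies $h(y(\sigma))$ by at most $5/6$. The occupied simplices therefore form a rooted tree of height at most $T$. For fixed $d$, Lemma 3.5 lets us compute $y(\sigma)$ and the parent of $\sigma$ in polynomial time.

If $\sigma'$ is a child of $\sigma$, then $y(\sigma')=D_x(\kappa)$ for some node $x\in\operatorname{relint}\sigma$ and some $\kappa\in\{0,1\}^\ell$. There are thus at most $2^\ell\Lambda$ children. We can list them in polynomial time, in a fixed order, by testing all these candidates.

Give the root the empty word. If a simplex has word $w$, give its $i$th child the word $w01^{i-1}$. The resulting words are distinct and form a tree $\mathcal T$, with one word per occupied simplex. Their lengths are at most $T2^\ell\Lambda$, which is polynomial for fixed $d$. By listing children successively, we can decide membership in $\mathcal T$ and find the simplex of a word in polynomial time.

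Theorem 2.1 gives a PLP with at most $2^{d+1}\Phi+1$ breakpoints. Decode a breakpoint belonging to a simplex $\sigma$ by decoding $y(\sigma)$, and return nothing for the other breakpoints. All nodes in $\operatorname{relint}\sigma$ decode in the same way, because the relevant face is the second member of the chain of $\sigma$. Hence every facet is obtained. □

*Remark 3.1* Normalizing and sorting the decoded inequalities removes repetitions. The whole conversion of $B$ breakpoints then takes time $B\,L^{O(1)}$.

*Remark 3.2* For $d=3$, Part 2 gives $O(N+1)$ breakpoints. The bound is also linear in any fixed dimension when $\pi P$ is a simplicial polytope, since then $Q=\pi P$ and $\Phi=d!\,N$.

*Remark 3.3* For fixed $d$, traversing $\mathcal T$ directly computes $\pi P$ in time $(N+1)^{\lfloor d/2\rfloor}L^{O(1)}$ when $d\ge2$. We use this bound in Sect. 5, but do not claim it as a new running time; compare [8].

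## 4 Solving Parametric Linear Programs via Planar Projection

Consider PLP (1) with $\theta\in\mathbb R^d$. As in [1], assume that the admissible set is full-dimensional and that the optimum is finite on it. The epigraph of $V^\star$ is the projection onto $(\theta,J)$ of
$$\{(\theta,J,u)\mid J\ge c^Tu,\ (\theta,u)\in P\}.\tag{5}$$
Theorem 2.1 of [1] obtains the solution from an irredundant description of this epigraph. The inequalities not involving $J$ describe the admissible set. The others, written as $J\ge G_i\theta+g_i$, give
$$V^\star(\theta)=\max_i\,(G_i\theta+g_i).$$
On the region where index $i$ attains the maximum, the optimizers are the feasible $u$ with $c^Tu=G_i\theta+g_i$.

**Theorem 4.1** *Let a rational PLP with $d\ge1$ parameters and encoding length $L$ satisfy these assumptions, and let its epigraph have $N$ facets. In time $L^{O(1)}$ one can construct a polyhedron whose projection onto $\mathbb R^2$ has*
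$$B\le L^{O(d)}(N+2d+2)^{\lceil d/2\rceil}$$
*edges and determines the solution of the PLP in time $B\,L^{O(1)}$. For each fixed $d$, this can be done in polynomial time with $B=O(N^{\lceil d/2\rceil})$, where the constant depends only on $d$.*

*Proof* Apply Theorem 3.1 to (5), whose projection is full-dimensional in $\mathbb R^{d+1}$. Note that $\lfloor(d+1)/2\rfloor=\lceil d/2\rceil$ and $N\ge1$.

Now form (5) for the resulting scalar PLP. Its projection is the planar epigraph of the scalar value function over $[0,1]$, and it has three more edges than there are breakpoints. Sorting the nonvertical edges by slope and intersecting consecutive ones gives the breakpoints. Decoding them gives an irredundant description of the original epigraph, and hence the solution. □

In particular, a PLP with two parameters is solved by a single planar projection with $O(N)$ edges.

## 5 Example

We give a family of PLPs for which the exponents above cannot be improved under SETH [21]. This hypothesis states that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$.

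The construction combines a small lift of a polygon inscribed in a parabola, based on reflections as in [22], with Balas's formulation of the convex hull of a union [23]. Using one coordinate plane for each choice is a familiar device in fixed-dimension hardness proofs [24].

For $\nu\ge2$, put $r_0=0$ and
$$Z=\{r\in\mathbb R^\nu\mid|r_i|\le2^{i-1}+r_{i-1},\ i=1,\dots,\nu\}.$$
By induction, $|r_i|\le2^i-1$ on $Z$, so each right-hand side is positive. The vertices of $Z$ therefore correspond to the sign choices in
$$r_i=\pm(2^{i-1}+r_{i-1}).$$
Over these vertices, $r_\nu$ takes each odd integer value in $(-2^\nu,2^\nu)$ exactly once. At a vertex we also have $r_i^2=r_{i-1}^2+2^ir_{i-1}+4^{i-1}$. Thus the affine map
$$\psi(r)=\Big(r_\nu,\ \sum_{i=1}^\nu\big(2^ir_{i-1}+4^{i-1}\big)\Big)$$
sends the vertices to $2^\nu$ distinct points $(r_\nu,r_\nu^2)$ of a parabola.

Fix $k\ge1$. Let $\Psi:(\mathbb R^\nu)^k\to\mathbb R^{2k}$ apply $\psi$ to each block, and let $e_{2k}$ be the last unit vector. Put
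$$K=\Psi(Z^k)+\mathbb R_+e_{2k}.$$
This is the product of $k-1$ polygons with $2^\nu$ edges each and one unbounded polygon with $2^\nu+1$ edges. It has $k2^\nu+1$ facets. Its vertices correspond bijectively to the sign choices in $Z^k$, which we identify with assignments to $n=k\nu$ Boolean variables.

Let $\varphi$ be a CNF formula in these variables, with at least one clause and no tautological clause. The assignments falsifying a clause $C$ are the vertices of a face $Z_C$ of $Z^k$. Define
$$K_\varphi=\Psi\Big(\operatorname{conv}\bigcup_CZ_C\Big)+\mathbb R_+e_{2k}.$$
The convex hull is described by the linear system
$$r=\sum_Cr^C,\qquad r^C\in\lambda_CZ_C,\qquad\lambda_C\ge0,\qquad\sum_C\lambda_C=1,$$
where $r^C\in\lambda_CZ_C$ means that the right-hand sides defining $Z_C$ are multiplied by $\lambda_C$. Hence $K_\varphi$ is the projection of a system of polynomial size. It is also the epigraph of a PLP with $2k-1$ parameters, obtained by minimizing the last coordinate.

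A vertex of $K$ lies in $K_\varphi$ exactly when its assignment falsifies some clause. Therefore
$$K_\varphi=K\iff\varphi\text{ is unsatisfiable}.\tag{6}$$

**Theorem 5.1** *Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. No algorithm computes all projections onto $\mathbb R^d$ in time*
$$(N+1)^{\lfloor d/2\rfloor-\varepsilon}L^{O(1)}.$$
*This holds even for full-dimensional epigraphs of PLPs with $d-1$ parameters.*

*Proof* Put $k=\lfloor d/2\rfloor$, and assume $\varepsilon<1$ without loss of generality. If $d$ is odd, replace $K$ and $K_\varphi$ by $[0,1]\times K$ and $[0,1]\times K_\varphi$. This adds two facets to $K$.

For $k=1$, the polyhedron $K$ has more than $2^\nu$ facets and a lifted description of length $\nu^{O(1)}$. Its facets cannot be written down in the stated time.

Let $k\ge2$, and suppose that such an algorithm exists. Given a $q$-CNF formula $\varphi$, pad its number $n$ of variables to a multiple of $k$ and construct $K_\varphi$. If $K_\varphi$ is not full-dimensional, then $\varphi$ is satisfiable by (6). Otherwise, run the algorithm for the time allowed when $N=k2^{n/k}+3$.

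If it does not finish, then $K_\varphi\ne K$, so $\varphi$ is satisfiable. If it finishes, normalize and sort its output, compare it with the known facets of $K$, and apply (6). The total time is $2^{(1-\varepsilon/k)n}n^{O(1)}$ for every fixed $q$. The saving $\varepsilon/k$ does not depend on $q$, which contradicts SETH. □

**Corollary 5.1** *Assume SETH, and fix $d,e\ge2$ and $a>0$. Suppose that every projection onto $\mathbb R^d$ with $N$ facets can be transformed, in time $L^{O(1)}$, into a projection onto $\mathbb R^e$ with*
$$B\le(N+1)^aL^{O(1)}$$
*facets, from which the original projection can be recovered in time $(B+1)L^{O(1)}$. Then*
$$a\,\lfloor e/2\rfloor\ge\lfloor d/2\rfloor.$$
*The same holds if the inputs are restricted to full-dimensional epigraphs of PLPs with $d-1$ parameters.*

*Proof* Compute the second projection by Remark 3.3 and convert the result back. The total time is $(N+1)^{a\lfloor e/2\rfloor}L^{O(1)}$. Now apply Theorem 5.1. □

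A scalar PLP is solved by projecting onto its planar epigraph. The case $e=2$ thus shows that the exponents in Theorems 3.1 and 4.1 are optimal among these reductions. The case $a=1$ shows that the dimension $d+1$ in Theorem 2.1 of [1] cannot be lowered by more than one while keeping the output within a factor $L^{O(1)}$ of its original size.

## 6 Conclusions

For rational data, polyhedral projection and parametric linear programming both reduce in polynomial time to a single scalar PLP, or equivalently to a single planar projection. For a projection onto a fixed $\mathbb R^d$, the output grows with exponent $\lfloor d/2\rfloor$. Under SETH, this is optimal for the reductions of Corollary 5.1. For projections onto $\mathbb R^3$ and PLPs with two parameters, the growth is linear.

The constructed programs contain Boolean circuits and rapidly decreasing weights, so we make no claim of practical efficiency. For intermediate target dimensions $4\le e<d$, we have not determined whether the bound in Corollary 5.1 can be attained.
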